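# Distributed MPC: A Short Eigenvector Proof of Global Stability from Local Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernandez, Baldivieso and Trodden stated that locally stabilizing linear feedbacks stabilize a network of linear subsystems whenever each of them has a constraint admissible tube. Here this means a compact robust invariant set whose states and inputs lie in the interior of the local constraints. This paper proves the theorem in a few lines from the definitions, by maximizing the modulus of one left eigenvector over the tubes. The tubes need not be convex or have interior points, and no stability criterion is invoked. The proof also avoids a step of the original argument, from invariance to asymptotic stability, that is not valid in general. Examples show that neither interior inclusion nor local stability can be dropped.

## 1. Introduction

Tube-based distributed model predictive control (DMPC) treats the coupling between subsystems as a bounded disturbance. Each subsystem rejects it with a local linear gain, which confines the error to a robust invariant set, or tube (Mayne et al., 2005). Several such schemes assume in addition that the local gains, acting together, stabilize the whole plant (Farina and Scattolini, 2012; Riverso and Ferrari-Trecate, 2012). Checking this directly requires the global model, which a distributed design seeks to avoid.

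The main theorem of Hernandez et al. (2017, Theorem 14) removes the need for that check: locally stabilizing gains with constraint admissible tubes are globally stabilizing. Their argument shows that the product of the tubes is invariant, and leaves the passage from invariance to stability to an unproved remark. That passage contains the difficulty, since invariance alone does not imply asymptotic stability.

This paper gives a direct proof, with admissibility understood as inclusion in the interior of the constraints. The idea is to take the point of the tubes at which a supposedly non-decaying mode is largest. The constraints leave some slack at that point. If the coupling acted on the mode at all, the slack could be used to push the mode beyond its maximum. The mode must therefore belong to the decoupled system, which is stable.

Section 2 sets up the problem and Section 3 reviews earlier arguments. Section 4 gives the proof, followed by two complementary results. Section 5 examines the hypotheses on a small example, and Section 6 concludes.

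*Notation.* Let $\mathcal M=\{1,\dots,M\}$. The Minkowski sum, Pontryagin difference and interior are written $\oplus$, $\ominus$ and $\operatorname{int}$. A square matrix $S$ is Schur if its spectral radius satisfies $\rho(S)<1$. Cited statements are numbered as in the arXiv versions.

## 2. Preliminaries

### 2.1 Subsystem and network dynamics

For $i\in\mathcal M$, subsystem $i$ has state $x^i\in\mathbb R^{n_i}$, input $u^i\in\mathbb R^{m_i}$ and dynamics

$$
x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\ne i}\left(A_{ij}x^j_t+B_{ij}u^j_t\right).
$$

The blocks $A_{ij}$ and $B_{ij}$ are zero when $j$ is not a neighbour of $i$. The constraints are $x^i\in\mathbb X_i$ and $u^i\in\mathbb U_i$.

**Assumption 1 (Constraint sets).** Each $\mathbb X_i$ and each $\mathbb U_i$ is a compact convex neighbourhood of the origin.

Stacking the subsystems gives $x_{t+1}=Ax_t+Bu_t$ on $\mathbb R^n$, with constraint sets $\mathbb X=\prod_i\mathbb X_i$ and $\mathbb U=\prod_i\mathbb U_i$.

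### 2.2 Decentralized feedback

Given local gains $K_i$, put

$$
K=\operatorname{diag}(K_i),\qquad F_{ii}=A_{ii}+B_{ii}K_i,\qquad F=A+BK.
$$

The property required by the DMPC schemes above is the following.

**Assumption 2 (Block-diagonal stabilizability).** Every $F_{ii}$ is Schur, and so is $F$.

**Definition 3 (Robust positive invariance).** A set $\mathbb S$ is robust positively invariant (RPI) for a matrix $S$ and a disturbance set $\mathbb W$ if $Sz+w\in\mathbb S$ for all $z\in\mathbb S$ and $w\in\mathbb W$.

## 3. Global stability: earlier arguments

### 3.1 Invariance of the product of the tubes

Hernandez et al. (2017) use a chain of Minkowski sum inclusions to show that $F$ maps the product $\mathbb Z$ of the tubes into itself. They conclude that $F$ is Schur from their Remark 7, which asserts that unstable dynamics have no compact invariant set other than a singleton. This step needs more than invariance. The identity matrix leaves every set invariant, and $\operatorname{diag}(1/2,2)$ leaves a segment invariant.

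The classical valid criterion asks for a compact convex neighbourhood $\mathbb S$ of the origin such that $F\mathbb S\subseteq\gamma\mathbb S$ with $0\le\gamma<1$ (see Blanchini, 1999). The product of admissible tubes need not satisfy it, even when the tubes are full-dimensional boxes (Section 5.1). Completing this route therefore takes a further argument, on top of the inclusions and the criterion. The proof below needs none of the three.

### 3.2 Small-gain and plug-and-play conditions

Two earlier results are close to the theorem. Both concern subsystems without input coupling. Riverso et al. (2013, Theorem 2) show, for zonotopic state constraints and locally stabilizing gains, that $F$ is Schur if certain local series of matrix norms are less than one.

Riverso et al. (2014, Theorem 1) obtain asymptotic stability of a network from local invariant sets lying strictly inside polytopic constraints. Their sets are specially constructed for an enlarged, full-dimensional disturbance, and the associated feedback is piecewise affine. Neither result is stated for arbitrary admissible tubes.

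### 3.3 Left eigenvectors

Testing whether an input acts on a mode by means of a left eigenvector is the idea of the Popov–Belevitch–Hautus test (Hautus, 1969). Evaluating sets along left eigenvectors is also a known way to rule out robust invariant sets; see, for example, arXiv:2507.03630 (2025). The present proof applies these ideas with the coupling in the role of the input, and uses the slack in the constraints to vary that input in both directions.

## 4. Global stability via one eigenvector

### 4.1 Local tubes

When its neighbours respect their constraints, the coupling term of subsystem $i$ lies in

$$
\mathbb W_i=\bigoplus_{j\ne i}\left(A_{ij}\mathbb X_j\oplus B_{ij}\mathbb U_j\right).
$$

**Definition 4 (Admissible tube).** Let $K_i$ make $F_{ii}$ Schur. A *tube* for $K_i$ is a nonempty compact set $\mathbb Z_i$ that is RPI for $F_{ii}$ and $\mathbb W_i$. It is *constraint admissible* if

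$$
\mathbb Z_i\subseteq\operatorname{int}\mathbb X_i,\qquad K_i\mathbb Z_i\subseteq\operatorname{int}\mathbb U_i. \tag{1}
$$

**Remark 5.** Definition 4 makes two conventions of Hernandez et al. (2017) explicit. First, they introduce tubes for locally stabilizing gains, and describe their theorem as a result about such gains (their Sections 1 and 4.1, and Remark 15). Second, they write (1) as $\mathbb Z_i\subset\mathbb X_i$ and $K_i\mathbb Z_i\subset\mathbb U_i$. The proof of their Corollary 19 identifies this with the tightened constraint sets having the origin in their interior, which for compact tubes is exactly (1). The theorem is false if $\subset$ is read as ordinary or proper inclusion, or if local stability is omitted (Sections 5.2 and 5.3).

### 4.2 From admissible tubes to global stability (main result)

**Theorem 6 (Hernandez et al., 2017).** *If every subsystem has a constraint admissible tube, then the corresponding gains fulfil Assumption 2.*

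**Proof.** Write $F=D+E$, where $D=\operatorname{diag}(F_{ii})$ is Schur by Definition 4, and let $\mathbb Z=\prod_i\mathbb Z_i$. The $i$th block of $Ex$ is $\sum_{j\ne i}(A_{ij}x^j+B_{ij}K_jx^j)$, which lies in $\mathbb W_i$ if $x\in\mathbb X$ and $Kx\in\mathbb U$. Since the tubes are RPI,

$$
Dz+Ex\in\mathbb Z\qquad\text{whenever } z\in\mathbb Z,\ x\in\mathbb X,\ Kx\in\mathbb U. \tag{2}
$$

Suppose that $\ell F=\lambda\ell$ for a complex row vector $\ell\neq0$ and some $|\lambda|\ge1$. Let $z$ maximize $|\ell z|$ over the compact set $\mathbb Z$. For every sufficiently small $e\in\mathbb R^n$, (1) allows $x=z\pm e$ in (2), so $Fz\pm Ee\in\mathbb Z$. By maximality, $|\lambda\ell z\pm\ell Ee|\le|\ell z|$. Squaring and averaging over the two signs gives

$$
|\lambda|^2|\ell z|^2+|\ell Ee|^2\le|\ell z|^2. \tag{3}
$$

As $|\lambda|\ge1$, it follows that $\ell Ee=0$ for all small $e$, and hence $\ell E=0$. But then $\ell D=\ell F=\lambda\ell$, which is impossible because $D$ is Schur. Therefore $F$ is Schur. $\blacksquare$

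**Remark 7.** The proof does not use Assumption 1, and it does not require the tubes or the disturbance sets to be convex or to have interior points. Real and complex eigenvalues, on or outside the unit circle, are all covered by (3).

### 4.3 Weaker hypotheses

The next two results are not needed for Theorem 6. They describe what remains true when either convention of Remark 5 is relaxed.

**Proposition 8.** *Let Assumption 1 hold. If every subsystem has a tube with $\mathbb Z_i\subseteq\mathbb X_i$ and $K_i\mathbb Z_i\subseteq\mathbb U_i$, then $\rho(F)\le1$.*

**Proof.** Multiply all $A_{ij}$ and $B_{ij}$ with $j\ne i$ by $s\in(0,1)$. The new network has disturbance sets $s\mathbb W_i$ and tubes $s\mathbb Z_i$. These tubes satisfy (1), because Assumption 1 gives $s\mathbb X_i\subseteq\operatorname{int}\mathbb X_i$ and $s\mathbb U_i\subseteq\operatorname{int}\mathbb U_i$. Theorem 6 yields $\rho(D+sE)<1$. Let $s\to1$ and use the continuity of the spectral radius. $\blacksquare$

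**Proposition 9.** *Let Assumption 1 hold and let the gains be arbitrary. Suppose that a nonempty compact set $\mathbb Z_i$ is RPI for $F_{ii}$ and $\mathbb W_i$. If $F_{ii}$ is not Schur, then $\mathbb W_i$ has empty interior and $F$ is not Schur.*

**Proof.** Take $\ell\ne0$ with $\ell F_{ii}=\lambda\ell$ and $|\lambda|\ge1$, and let $z$ maximize $|\ell z|$ over $\mathbb Z_i$. Let $w$ be a column of $A_{ij}$ or $B_{ij}$, with $j\neq i$. By Assumption 1, $\pm\varepsilon w\in\mathbb W_i$ for small $\varepsilon>0$, so $F_{ii}z\pm\varepsilon w\in\mathbb Z_i$. Averaging as in (3) gives $\ell w=0$.

Thus $\ell A_{ij}=0$ and $\ell B_{ij}=0$ for all $j\neq i$. In particular $\ell$ vanishes on $\mathbb W_i$, which therefore has empty interior. Moreover, $\ell$ padded with zeros is a left eigenvector of $F$ with eigenvalue $\lambda$. $\blacksquare$

Given compact RPI sets, local stability is thus automatic when the disturbance sets have interior points. In every case it is necessary for $F$ to be Schur.

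### 4.4 Consequence for tube MPC

A tube MPC controller applies $u^i=\hat u^i+K_i(x^i-\hat x^i)$. The nominal state $\hat x^i$ and input $\hat u^i$ are optimized over tightened sets

$$
\hat{\mathbb X}_i\subseteq\mathbb X_i\ominus\mathbb Z_i,\qquad \hat{\mathbb U}_i\subseteq\mathbb U_i\ominus K_i\mathbb Z_i.
$$

Corollary 19 of Hernandez et al. (2017) follows as in their paper.

**Corollary 10.** *If every subsystem has a tube whose tightened sets $\hat{\mathbb X}_i$ and $\hat{\mathbb U}_i$ are neighbourhoods of the origin, then $F$ is Schur.*

**Proof.** The inclusions $\mathbb Z_i\oplus\hat{\mathbb X}_i\subseteq\mathbb X_i$ and $K_i\mathbb Z_i\oplus\hat{\mathbb U}_i\subseteq\mathbb U_i$ imply (1), so Theorem 6 applies. $\blacksquare$

## 5. Example

Consider two subsystems with $\mathbb X_i=\mathbb U_i=[-1,1]^2$, $B_{ii}=I_2$, $B_{12}=B_{21}=0$, $K_i=0$ and

$$
A_{11}=A_{22}=\begin{bmatrix}0&0\\ b&c\end{bmatrix},\qquad
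A_{12}=A_{21}=\begin{bmatrix}a&0\\0&0\end{bmatrix},\qquad a,b,c\ge0.
$$

The eigenvalues of $F_{ii}$ are $0$ and $c$, and those of $F$ are $a,-a,c,c$. The disturbance sets are $\mathbb W_i=[-a,a]\times\{0\}$. The box

$$
\mathbb Z_i=[-a,a]\times[-\tfrac12,\tfrac12]
$$

is RPI whenever $2ab+c\le1$, which holds in all three cases below.

### 5.1 Case 1: admissible tubes whose product is not contractive

Let $(a,b,c)=(\tfrac12,1,0)$. The tubes are admissible and $\rho(F)=\tfrac12$, in agreement with Theorem 6. However, $F$ sends the point of $\mathbb Z$ with both blocks equal to $(\tfrac12,0)$ to the point with both blocks equal to $(\tfrac14,\tfrac12)$, which is on the boundary of $\mathbb Z$. The contractivity criterion of Section 3.1 therefore does not apply to $\mathbb Z$.

### 5.2 Case 2: tubes that touch the constraints

Let $(a,b,c)=(1,0,0)$. Each $F_{ii}$ is Schur, and $\mathbb Z_i$ and $K_i\mathbb Z_i$ are proper subsets of $\mathbb X_i$ and $\mathbb U_i$. Nevertheless $\rho(F)=1$. Proper inclusion cannot replace (1), and the bound in Proposition 8 is attained.

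### 5.3 Case 3: gains that are not locally stabilizing

Let $(a,b,c)=(\tfrac12,0,1)$. The sets $\mathbb Z_i$ are compact and RPI, and they satisfy (1), but $\rho(F_{ii})=\rho(F)=1$. Local stability cannot be deduced from the other hypotheses.

## 6. Conclusion

Locally stabilizing gains whose tubes lie in the interior of the state and input constraints stabilize the whole network. The proof given here uses one left eigenvector, one maximum over a compact set and the parallelogram identity. If the tubes are allowed to touch the boundary of convex constraints, the conclusion weakens to $\rho(F)\le1$, and this bound is sharp.
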